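# The Exact Price of Uniclass Prediction in Dynamic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniclass approach to online convex optimization (Salas, 2023) keeps the minimizers of past cost functions and discards everything else. This suffices for competing with the minimizers themselves. We ask what the discarded information is worth against an arbitrary comparator. For smooth, strongly convex costs with condition number $\kappa$ and vanishing gradients at the minimizers, the answer is a multiplicative factor of exactly $(\kappa+1)^2/(4\kappa)$, in every dimension. Existing analyses give the factor $\kappa$. For each larger factor we find the optimal dimension-free additive term against fixed comparators, including its constant. Gradient descent on the squared uniclass loss attains this entire trade-off. We also obtain matching dimension-free rates against moving comparators. When the costs are translates of an unknown norm on $\mathbb R^n$, the optimal factor is exactly $2n/(n+1)$, and a different algorithm is needed. For general convex or exp-concave costs, no finite factor is possible.

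## 1 Introduction

In online convex optimization (OCO), a learner picks $x_t$ from a convex set $\mathcal X\subset\mathbb R^n$ and then pays $f_t(x_t)$, where the convex cost $f_t$ is chosen by the environment. Let $\mathcal F_t^*$ be the set of minimizers of $f_t$ on $\mathcal X$, and let $\bar f_t=f_t-\min_{\mathcal X}f_t$ be the *excess cost*. The total $\sum_t\bar f_t(x_t)$ is known as worst-case dynamic regret.

Salas (2023) bounds this quantity by reducing OCO to uniclass prediction. The learner computes $\mathcal F_t^*$, forgets $f_t$, and takes gradient steps on a loss of the user's choice that pulls it towards $\mathcal F_t^*$. That paper leaves general dynamic regret and adaptive regret to future work. Both involve comparators that need not minimize any single cost, so the forgotten shape of $f_t$ begins to matter. This suggests a question:

> *How much does a learner lose, against an arbitrary comparator, by knowing only where each cost was minimized?*

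The loss turns out to be multiplicative. We therefore study the *$c$-regret*
$$
\mathrm{Reg}_c(u_{1:T})=\sum_{t=1}^T\bar f_t(x_t)-c\sum_{t=1}^T\bar f_t(u_t),\qquad u_t\in\mathcal X. \tag{1}
$$
For $c=1$ this is general dynamic regret. When every $u_t$ is a minimizer, it is worst-case dynamic regret, whatever the value of $c$. The *price* of a class of costs is the infimum of the factors $c$ for which minimizers alone allow sublinear $c$-regret against fixed comparators. We find the following prices.

| Costs | Price |
|---|---|
| Smooth and strongly convex with condition number $\kappa$, zero gradient at the minimizer | $c_\kappa=(\kappa+1)^2/(4\kappa)$ |
| Translates of one unknown norm on $\mathbb R^n$ | $\beta_n=2n/(n+1)$ |
| Lipschitz convex, or exp-concave | $\infty$ |

For example, if curvature can vary by a factor of two, ignoring it increases the excess cost by $12.5\%$ in the worst case. Our argument for the first row has three steps:

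- We extend the Kantorovich inequality to non-quadratic functions. Up to the factor $c_\kappa$, the displacement from the nearest minimizer can then replace the gradient.
- We apply this inequality to gradient descent on the squared uniclass loss. The resulting bound holds on every time interval and for every comparator sequence.
- We build random quadratic costs for which the inequality is tight in every round, and on which no learner that sees only minimizers can do better.

These results settle the choice of uniclass loss for well-conditioned costs: no loss beats the squared loss in the dimension-free worst case. They also limit universality, since no single learner attains both of the first two rows.

Two restrictions should be noted. The prices are exact in every dimension, but our lower bounds on the additive term use dimension $n>T$. Also, our algorithm for unknown norms is not computationally efficient.

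## 2 Related Work

### 2.1 Dynamic Regret

Following the latest minimizer, exactly or approximately, yields worst-case dynamic regret bounds in terms of the path length or squared path length of the minimizers (Yang et al., 2016; Zhang et al., 2017; Zhao and Zhang, 2021; Salas, 2023). Such bounds are linear in $T$ when the minimizers fluctuate around a fixed point, and they do not identify the best ratio to the cost of that point.

General dynamic regret goes back to Zinkevich (2003). For convex costs and comparators of path length $P$, the optimal rate is $\sqrt{T(1+P)}$ (Zhang et al., 2018). Faster rates hold for curved costs (Baby and Wang, 2022; Li et al., 2026; Wang et al., 2026). All these methods use gradients or values of the true costs. Multiplicative factors as in (1) are familiar from online learning with approximation oracles (Kakade et al., 2009). There the obstacle is computation, whereas here it is information.

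### 2.2 Uniclass Prediction

Crammer et al. (2006) study the prediction of a sequence of points $y_t$ under a known loss. The results closest to ours concern the known squared loss. For the update $x_{t+1}=(1-\eta)x_t+\eta y_t$, the Widrow–Hoff analysis gives
$$
\sum_t\|x_t-y_t\|^2\le\frac1{1-\eta}\sum_t\|u-y_t\|^2+\frac{\|x_1-u\|^2}{\eta}. \tag{2}
$$
See Cesa-Bianchi et al. (1996) and Hassibi et al. (1996) for bounds of this kind and their optimality, and Herbster and Warmuth (2001) for moving comparators. Bounding an unknown cost above and below by quadratics turns (2) into the factor $\kappa/(1-\eta)$. We know of no earlier guarantee below $\kappa$ in our setting. Theorem 7 recovers (2) when $\kappa=1$.

The constant $c_\kappa$ comes from the inequality of Kantorovich (1948). In statistics it measures the inefficiency of least squares with incorrect weights (Tukey, 1948; Bloomfield and Watson, 1975), which is the offline, quadratic counterpart of our problem. De Klerk et al. (2017) extended the Kantorovich rate of exact line search to non-quadratic functions. We borrow their technique of summing smooth convexity inequalities with suitable multipliers.

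Omniprediction (Gopalan et al., 2022) and U-calibration (Kleinberg et al., 2023) also deal with unknown losses. There, each loss converts a common forecast into its own action. Our learner must use a single action for all losses.

## 3 Preliminaries

### 3.1 Notation

The set $\mathcal X\subset\mathbb R^n$ is compact and convex, with nonempty interior and diameter $D$.

| Symbol | Meaning |
|---|---|
| $\lVert x\rVert$ | Euclidean norm |
| $\Pi_F(x)$ | Euclidean projection of $x$ onto $F$ |
| $\mathcal P(u_{r:s})$ | $\sum_{t=r+1}^s\lVert u_t-u_{t-1}\rVert$ |
| $\mathcal P_N(u_{r:s})$ | the same path length in a norm $N$ |
| $\kappa,\ \mu,\ \rho$ | $L/\lambda,\ \ (L+\lambda)/2,\ \ (L-\lambda)/(L+\lambda)$ |

Note that $c_\kappa=\mu^2/(\lambda L)=1/(1-\rho^2)$.

### 3.2 Definitions

**Definition 1 (Conditioned function).** Let $0<\lambda\le L$. A differentiable $g:\mathbb R^n\to\mathbb R$ is *$(\lambda,L)$-conditioned* if, for all $v,w$,
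$$
\tfrac\lambda2\|v-w\|^2\le g(v)-g(w)-\nabla g(w)^\top(v-w)\le\tfrac L2\|v-w\|^2 .
$$

**Definition 2 (Uniclass learner).** A *uniclass learner* chooses $x_t\in\mathcal X$ as a function of $\mathcal F_1^*,\dots,\mathcal F_{t-1}^*$ and its own random bits. It may know $\mathcal X$, $T$ and the class of costs.

Both algorithms of Salas (2023) are uniclass learners, whichever uniclass loss they use.

**Definition 3 (Price).** The *price* of a class of cost sequences is the infimum of those $c$ for which some uniclass learner has $\mathbb E\,\mathrm{Reg}_c\le o(T)$, uniformly over the class and over fixed comparators.

### 3.3 Assumptions

We treat two classes of costs separately.

**Assumption 4 (Conditioned costs).** For each $t$ and all $x\in\mathcal X$,
$$
\bar f_t(x)=\min_{y\in\mathcal F_t^*}g_t(x-y),
$$
where $\mathcal F_t^*\subseteq\mathcal X$ is nonempty, closed and convex, and $g_t$ is $(\lambda,L)$-conditioned with $g_t(0)=0$ and $\nabla g_t(0)=0$.

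This covers every $(\lambda,L)$-conditioned cost whose unconstrained minimizer lies in $\mathcal X$. It also covers costs with many minimizers, such as $\frac{w_t}2\operatorname{dist}(x,\mathcal F_t^*)^2$ with hidden weights $w_t\in[\lambda,L]$. The functions $g_t$ may change arbitrarily between rounds.

**Assumption 5 (Norm costs).** There is a norm $N\le K\|\cdot\|$, unknown to the learner, such that $\bar f_t(x)=N(x-y_t)$ with $y_t\in\mathcal X$ for all $t$.

## 4 The Price of Uniclass Prediction

### 4.1 Motivation

Let the minimizers $y_t$ be independent fair signs, and let $f_t(x)=\frac{w_t}2(x-y_t)^2$. One sign always carries the weight $L$ and the other the weight $\lambda$. A hidden coin decides which.

The minimizers reveal nothing about this coin. The learner's best action is therefore $0$, which costs $(L+\lambda)/4$ per round in expectation. A comparator that knows the coin moves a distance $\rho$ towards the heavier sign and pays $\lambda L/(L+\lambda)$. The ratio is $c_\kappa$.

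One might expect rotating Hessians, non-quadratic costs or adversarial minimizers to force a larger ratio. The next subsection shows that they do not.

### 4.2 Online Gradient Descent

With the squared uniclass loss, the first algorithm of Salas (2023) takes the following form.

> **Algorithm 1: Gradient descent on the squared uniclass loss**
>
> **Input:** a learning rate $\eta\in(0,1]$ and a point $x_1\in\mathcal X$.
>
> **For** $t=1,\dots,T$:
> 1. Play $x_t$ and observe $\mathcal F_t^*$.
> 2. Set $a_t=x_t-\Pi_{\mathcal F_t^*}(x_t)$ and $x_{t+1}=x_t-\eta a_t$.

The iterates stay in $\mathcal X$ by convexity. Our analysis rests on one inequality.

**Lemma 6.** *Let $g$ be $(\lambda,L)$-conditioned, with $g(0)=0$ and $\nabla g(0)=0$. Let $0\le\eta\le1-1/\kappa$ and $\theta=1-\eta/2$. Then, for all $a,b\in\mathbb R^n$,*
$$
g(a)-\frac{c_\kappa}{\theta^2}\,g(b)\le\frac\mu\theta\left(\theta\|a\|^2-a^\top b\right). \tag{3}
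$$

*Proof.* See Appendix A.1. ∎

For $g(z)=\frac12z^\top Az$ and $\eta=0$, optimizing over $b$ gives $a^\top Aa+\lambda L\,a^\top A^{-1}a\le(L+\lambda)\|a\|^2$. This is the additive form of the Kantorovich inequality.

For $c>c_\kappa$, define
$$
(\eta_c,V_c)=
\begin{cases}
\left(2-2\sqrt{c_\kappa/c},\ \ \dfrac{L+\lambda}{2\eta_c(2-\eta_c)}\right)&\text{if }c\le\kappa,\\[3mm]
\left(1-1/c,\ \ \dfrac{L}{2\eta_c}\right)&\text{if }c\ge\kappa .
\end{cases} \tag{4}
$$
The two cases agree at $c=\kappa$. We also set $\eta_{c_\kappa}=0$.

**Theorem 7.** *Suppose Assumption 4 holds. Let $c>c_\kappa$ and run Algorithm 1 with $\eta=\eta_c$. For all $1\le r\le s\le T$ and all $u_r,\dots,u_s\in\mathcal X$,*
$$
\sum_{t=r}^s\bar f_t(x_t)\le c\sum_{t=r}^s\bar f_t(u_t)+V_c\left(\|x_r-u_r\|^2+2D\,\mathcal P(u_{r:s})\right). \tag{5}
$$
*Moreover, any sequence of actions, with $a_t=x_t-\Pi_{\mathcal F_t^*}(x_t)$, satisfies*
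$$
\mathrm{Reg}_{c_\kappa}(u_{1:T})\le\mu\sum_{t=1}^Ta_t^\top(x_t-u_t). \tag{6}
$$

*Proof.* See Appendix A.2. ∎

Every $\eta\in(0,1)$ equals $\eta_c$ for exactly one $c$, and this $c$ tends to $c_\kappa$ as $\eta\to0$. The algorithm can therefore be run without knowing $\lambda$ or $L$. Our next result shows that neither $c_\kappa$ nor $V_c$ can be improved.

**Theorem 8.** *Fix any uniclass learner. In each case below, there are a fixed comparator $u$ and quadratic costs satisfying Assumption 4 for which the stated bound holds.*

*(a) If $c<c_\kappa$, then on every $\mathcal X$ and in every dimension,*
$$
\mathbb E\,\mathrm{Reg}_c\ge\frac{\mu D^2}{8}\left(1-\frac c{c_\kappa}\right)T .
$$

*(b) Let $c>c_\kappa$, $R>0$ and $n>T$. If $\mathcal X$ contains the ball of radius $R/\max\{\eta_c,\rho/2\}$ about the origin, then $u$ can be chosen with $\|u\|=R$ and*
$$
\mathbb E\,\mathrm{Reg}_c\ge\left(1-(1-\eta_c^2)^T\right)V_cR^2 .
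$$

*Proof.* See Appendix A.3. ∎

Thus **the price of conditioned costs is exactly $c_\kappa$**. Furthermore, Algorithm 1 started at the origin has $c$-regret at most $V_cR^2$ against every fixed comparator of norm at most $R$. By part (b), this is the minimax value, up to a relative error that vanishes exponentially in $T$.

The same construction determines the rate against moving comparators, including at the critical factor.

**Corollary 9.** *Let $\kappa\ge2$, $c_\kappa\le c\le\kappa$ and $0\le P\le DT$, and put $B=1+P/D$. Let $\mathcal X$ be a ball in dimension $n>T$. Under Assumption 4, the minimax expected $c$-regret of uniclass learners against comparators of path length at most $P$ is*
$$
\Theta\!\left(LD^2\min\left\{B/\eta_c,\ \sqrt{BT}\right\}\right),
$$
*with universal constants. The upper bound holds on every $\mathcal X$ and in every dimension.*

*Proof.* See Appendix A.4. ∎

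#### 4.2.1 Extensions and Limits

*Unknown path length.* Inequality (6) transfers any guarantee for online linear optimization. For linear costs with bounded gradients, the algorithm Ader of Zhang et al. (2018) has regret $O(\sqrt{T(1+\mathcal P(u_{1:T}))})$ against all comparator sequences at once. Feeding it the vectors $a_t$ gives the same rate for $c_\kappa$-regret, with no knowledge of $\lambda$, $L$ or the path length.

*Preconditioning.* When minimizers are unique, Algorithm 1 commutes with invertible linear maps. Theorem 7 then holds in every inner-product norm simultaneously, with all quantities measured in that norm. The relevant $\kappa$ is thus the condition number after the best fixed preconditioning, which the learner need not know.

*Active constraints.* Let $f_t$ be $(\lambda,L)$-conditioned with constrained minimizer $y_t$, and put $G_T^*=\sum_t\|\nabla f_t(y_t)\|^2$. Define $g_t(z)=f_t(y_t+z)-f_t(y_t)-\nabla f_t(y_t)^\top z$. First-order optimality and Young's inequality give, for $x\in\mathcal X$ and $\delta>0$,
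$$
g_t(x-y_t)\le\bar f_t(x)\le(1+\delta)\,g_t(x-y_t)+\frac{\|\nabla f_t(y_t)\|^2}{2\lambda\delta}.
$$
Applying Theorem 7 to the costs $g_t(\cdot-y_t)$, which have the same minimizers, yields
$$
\mathrm{Reg}_{(1+\delta)c}(u_{1:T})\le(1+\delta)V_c\left(D^2+2D\,\mathcal P(u_{1:T})\right)+\frac{G_T^*}{2\lambda\delta}.
$$

Some control of both $\kappa$ and $G_T^*$ is necessary.

**Proposition 10.** *The price is infinite for each of these classes:*

*(a) $K$-Lipschitz, $\alpha$-exp-concave costs, for any $K,\alpha>0$;*

*(b) $2$-Lipschitz costs on $[0,1]$ with $f_t''\equiv1$, when the derivative need not vanish at the minimizer.*

*Proof.* See Appendix A.5. ∎

### 4.3 Hedging over Norms

We now turn to Assumption 5. If $N$ were known, the price would be $1$, as Lemma 16 below shows. The difficulty is that different norms recommend different actions, and the minimizers do not reveal which norm is in force.

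We reconcile the recommendations with a theorem of Grünbaum (1959), whose equal-radius case is due to Bohnenblust (1938). We need the resulting point to lie in $\mathcal X$, so we include a proof.

**Lemma 11.** *Let $M$ be a norm, and let $r:\mathcal X\to\mathbb R_+$ satisfy $M(y-y')\le r(y)+r(y')$ for all $y,y'\in\mathcal X$. Then some $x\in\mathcal X$ satisfies $M(x-y)\le\beta_nr(y)$ for all $y\in\mathcal X$.*

*Proof.* See Appendix A.6. ∎

Algorithm 2 runs one predictor for each norm in a finite family. It combines them in the manner of Blackwell (1956), using the multiplicative update of Cesa-Bianchi et al. (2007).

> **Algorithm 2: Uniclass prediction under an unknown norm**
>
> **Input:** $\varepsilon\in(0,1/10]$ and the family of norms $\mathcal M$ from Lemma 15.
>
> **Initialize:** $w_1(M)=1$ for all $M\in\mathcal M$.
>
> **For** $t=1,\dots,T$:
> 1. For each $M$, obtain the prediction $v_t^M\in\mathcal X$ of Lemma 16.
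> 2. Play a point $x_t\in\mathcal X$ such that, for all $y\in\mathcal X$,
> $$\sum_Mw_t(M)\left[M(x_t-y)-\beta_nM(v_t^M-y)\right]\le0 .$$
> 3. Observe $y_t$ and put $\delta_t(M)=M(x_t-y_t)-\beta_nM(v_t^M-y_t)$.
> 4. Set $w_{t+1}(M)=w_t(M)\left(1+\varepsilon\delta_t(M)/(4D)\right)$.

Step 2 is feasible by Lemma 11, applied to the norm $\sum_Mw_t(M)M$ and the radii $r(y)=\sum_Mw_t(M)M(v_t^M-y)$. The hypothesis of the lemma follows from the triangle inequality.

**Theorem 12.** *Let $\Lambda=n^2\ln(5n^2T)+(5n/\varepsilon)^n$. Under Assumption 5, Algorithm 2 satisfies, for every comparator sequence,*
$$
\mathrm{Reg}_{(1+7\varepsilon)\beta_n}(u_{1:T})\le\frac7\varepsilon\Big((n+1)\,\mathcal P_N(u_{1:T})+KD\Lambda\Big).
$$
*For every $c<\beta_n$, every uniclass learner has expected $c$-regret $\Omega(T)$ for some norm costs and some fixed comparator. Hence the price of norm costs is exactly $2n/(n+1)$.*

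*Proof.* See Appendix A.7. ∎

The price is $1$ on the line and $4/3$ in the plane. Algorithm 1 does not attain it, and neither does any learner that attains the price of conditioned costs for all $\kappa$.

**Proposition 13.** *(a) Under Assumption 5, Algorithm 1 satisfies $\mathrm{Reg}_2(u_{1:T})\le\big(N(x_1-u_1)+\mathcal P_N(u_{1:T})\big)/\eta$.*

*(b) Suppose a uniclass learner has sublinear static regret on the costs $\frac12\|x-y_t\|^2$. Then, for every $c<2$, its worst-case $c$-regret on the costs $\|x-y_t\|$ is $\Omega(T)$.*

*Proof.* See Appendix A.8. ∎

## 5 Conclusion and Future Work

We have measured what is lost when a cost function is replaced by its minimizers. The loss is a factor of $(\kappa+1)^2/(4\kappa)$ for conditioned costs and $2n/(n+1)$ for an unknown norm, and it is unbounded for general convex costs. In the first case, the squared uniclass loss also gives the optimal dimension-free additive term for every larger factor.

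Two questions remain. We have not determined the optimal additive term in fixed dimension, where Corollary 9 supplies only an upper bound. We also do not know whether the factor $2n/(n+1)$ can be approached efficiently, with an additive term polynomial in $n$.

## Appendix A: Proofs from Section 4

### A.1 Proof of Lemma 6

Dividing $g$ by $\mu$, we may assume $\lambda+L=2$, so that $c_\kappa=1/(\lambda L)$. We must show
$$
Q:=g(b)-\theta^2\lambda L\,g(a)+\theta\lambda L\left(\theta\|a\|^2-a^\top b\right)\ge0 .
$$
If $\kappa=1$, then $\theta=1$ and $Q=\frac12\|a-b\|^2$.

Otherwise, $h=g-\frac\lambda2\|\cdot\|^2$ is convex and $(L-\lambda)$-smooth. Hence (Nesterov, 2004, Theorem 2.1.5), for all $v,w$,
$$
h(v)\ge h(w)+\nabla h(w)^\top(v-w)+\frac{\|\nabla h(v)-\nabla h(w)\|^2}{2(L-\lambda)} .
$$
Put $p=\nabla h(a)$ and $q=\nabla h(b)$. The choices $(v,w)=(b,a)$, $(b,0)$ and $(0,a)$ give
$$
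h(b)-h(a)\ge p^\top(b-a)+\frac{\|q-p\|^2}{2(L-\lambda)},\qquad
h(b)\ge\frac{\|q\|^2}{2(L-\lambda)},\qquad
-h(a)\ge-p^\top a+\frac{\|p\|^2}{2(L-\lambda)} .
$$
Let $\alpha=\theta\lambda\in(0,1)$. Multiply these inequalities by $\alpha$, $1-\alpha$ and $\alpha(\theta L-1)$, respectively. The last multiplier is nonnegative because $\theta\ge(\kappa+1)/(2\kappa)=1/L$.

Now add them, using $\alpha\|q-p\|^2+(1-\alpha)\|q\|^2\ge\alpha(1-\alpha)\|p\|^2$. The coefficient of $\|p\|^2$ becomes $\alpha(\theta L-\alpha)/(2(L-\lambda))=\lambda\theta^2/2$, so
$$
h(b)-\theta^2\lambda L\,h(a)\ge\lambda\theta\,p^\top(b-\theta La)+\frac{\lambda\theta^2}2\|p\|^2 .
$$
On the other hand, substituting $g=h+\frac\lambda2\|\cdot\|^2$ and $2-\lambda=L$ gives
$$
Q=h(b)-\theta^2\lambda L\,h(a)+\frac\lambda2\|b-\theta La\|^2 .
$$
Therefore $Q\ge\frac\lambda2\|b-\theta La+\theta p\|^2\ge0$. ∎

### A.2 Proof of Theorem 7

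Choose $y\in\mathcal F_t^*$ with $\bar f_t(u_t)=g_t(b)$, where $b=u_t-y$. Assumption 4 also gives $\bar f_t(x_t)\le g_t(a_t)$. By the optimality condition for projections,
$$
a_t^\top(a_t-b)=a_t^\top(x_t-u_t)+a_t^\top\big(y-\Pi_{\mathcal F_t^*}(x_t)\big)\le a_t^\top(x_t-u_t).
$$
For $0\le\eta\le1-1/\kappa$, Lemma 6 thus yields
$$
\bar f_t(x_t)-\frac{c_\kappa}{\theta^2}\bar f_t(u_t)\le\frac\mu\theta\left(a_t^\top(x_t-u_t)-\frac\eta2\|a_t\|^2\right). \tag{7}
$$
This holds for any action $x_t$. Taking $\eta=0$ and summing proves (6).

Now let $c_\kappa<c\le\kappa$ and $\eta=\eta_c$. Then $0<\eta\le1-1/\kappa$, $c_\kappa/\theta^2=c$ and $\mu/(2\theta\eta)=V_c$. The update of Algorithm 1 gives
$$
a_t^\top(x_t-u_t)-\frac\eta2\|a_t\|^2=\frac{\|x_t-u_t\|^2-\|x_{t+1}-u_t\|^2}{2\eta}. \tag{8}
$$
Substitute (8) into (7) and sum from $r$ to $s$. Since $\|x_t-u_t\|^2-\|x_t-u_{t-1}\|^2\le2D\|u_t-u_{t-1}\|$, we obtain (5).

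If $c>\kappa$, each $g_t$ is also $(L/c,L)$-conditioned. Apply the case just proved with condition number $c$. Its constants are $\eta=1-1/c$ and $L/(2\eta)$, as required. ∎

### A.3 Proof of Theorem 8

We draw the costs and the comparator at random, independently of the learner. A lower bound on the expectation then holds for some fixed realization. The following lemma supplies the costs.

**Lemma 14.** *Let $\theta\in(0,1]$, and let $y,u$ be finitely supported random vectors with the same mean $m$. Put $a=m-y$ and $b=u-y$, and suppose that $\|b-\theta a\|=\theta\rho\|a\|$ always. Then there is a $(\lambda,L)$-conditioned quadratic $f$, determined by $(y,u)$ and with minimum value $0$ at $y$, such that*
$$
f(m)=\mu\left(\|a\|^2-\frac{a^\top b}{2\theta}\right),\qquad f(u)=\frac{\mu\theta}{2c_\kappa}\,a^\top b, \tag{9}
$$
*and $\mathbb Ef(x)\ge\mathbb Ef(m)$ for every deterministic $x$.*

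*Proof.* The vectors $\theta\rho a$ and $\theta a-b$ have equal norms. Some symmetric orthogonal matrix $H$, either a reflection or the identity, therefore maps the first to the second. The eigenvalues of $A=\mu(I+\rho H)$ lie in $\{\lambda,L\}$. Let $f(x)=\frac12(x-y)^\top A(x-y)$.

Since $b=\theta(I-\rho H)a$ and $H^2=I$,
$$
Aa=\mu(2a-b/\theta),\qquad Ab=\mu\theta(1-\rho^2)a .
$$
These identities give (9). Also $\mathbb Ea=\mathbb Eb=0$, so $\mathbb E\nabla f(m)=\mathbb E[Aa]=0$. Hence $m$ minimizes the convex function $\mathbb Ef$. ∎

Below, $\xi_0,\xi_1,\dots$ are independent fair signs. In round $t$ we apply Lemma 14 conditionally on $\xi_1,\dots,\xi_{t-1}$ and the learner's random bits. These determine $x_t$, because the learner sees only minimizers.

**Part (a).** Let $m\pm re$ be the endpoints of a diameter of $\mathcal X$, where $r=D/2$ and $\|e\|=1$. Set
$$
y_t=m+\xi_tre,\qquad u=m+\xi_0\rho re .
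$$
Lemma 14 applies with $\theta=1$, and $\mathbb E\,a^\top b=\|a\|^2=r^2$. Hence $\mathbb Ef_t(x_t)\ge\mu r^2/2$ and $\mathbb Ef_t(u)=\mu r^2/(2c_\kappa)$. Summing over $t$ proves (a).

**Part (b), $c\le\kappa$.** Write $\eta=\eta_c$, $\theta=1-\eta/2$ and $\omega=\theta^2\rho^2-\eta^2/4$. The bound $\eta\le1-1/\kappa=2\rho/(1+\rho)$ implies $\omega\ge0$. Since $\omega+\eta^2=\theta^2\rho^2+3\eta^2/4$ and $\theta\ge1/2$,
$$
\max\{\eta,\rho/2\}^2\le\omega+\eta^2\le1-\eta+\eta^2\le1 . \tag{10}
$$
Define nonnegative numbers by $R_1=R$ and
$$
r_t^2=\frac{R_t^2}{\omega+\eta^2},\qquad R_{t+1}^2=\omega r_t^2=R_t^2-\eta^2r_t^2 .
$$
With orthonormal vectors $e_1,\dots,e_{T+1}$, let
$$
m_t=\eta\sum_{s<t}r_s\xi_se_s,\qquad y_t=m_t+r_t\xi_te_t,\qquad u=m_{T+1}+R_{T+1}\xi_{T+1}e_{T+1}.
$$
Then $\|u-m_t\|=R_t$, and in particular $\|u\|=R$. By (10),
$$
\|y_t\|^2=R^2-R_t^2+r_t^2\le\frac{R^2}{\omega+\eta^2},
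$$
so $u$ and all the $y_t$ lie in $\mathcal X$.

Given the past, both $y_t$ and $u$ have mean $m_t$. For $a=m_t-y_t=-r_t\xi_te_t$ and $b=u-y_t$, we have
$$
b-\theta a=(u-m_{t+1})+\tfrac\eta2r_t\xi_te_t .
$$
The two summands are orthogonal. Hence $\|b-\theta a\|^2=(\omega+\eta^2/4)r_t^2=\theta^2\rho^2\|a\|^2$, and Lemma 14 supplies $f_t$. By (9) and $c=c_\kappa/\theta^2$,
$$
f_t(m_t)-cf_t(u)=-\frac\mu\theta\,a^\top(b-\theta a)=\frac{\mu\eta r_t^2}{2\theta}=V_c\left(R_t^2-R_{t+1}^2\right).
$$
Since $\mathbb Ef_t(x_t)\ge\mathbb Ef_t(m_t)$, summing gives $\mathbb E\,\mathrm{Reg}_c\ge V_c(R^2-R_{T+1}^2)$. Finally, (10) gives $r_t\ge R_t$, so $R_{t+1}^2\le(1-\eta^2)R_t^2$. The claim follows.

**Part (b), $c>\kappa$.** Here $\eta=1-1/c\ge\rho$, so $\mathcal X$ contains the ball of radius $R/\eta$. Take $u=\xi_1Re_1$, $y_1=u/\eta$, and $y_t=u$ for $t\ge2$. Let $f_t(x)=\frac L2\|x-y_t\|^2$. In expectation, the first round contributes at least
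$$
\frac{LR^2}{2\eta^2}\left(1-c(1-\eta)^2\right)=\frac{LR^2}{2\eta}=V_cR^2 .
$$
The other rounds contribute nonnegative amounts. ∎

### A.4 Proof of Corollary 9

**Upper bound.** For $c>c_\kappa$ we have $V_c\le L/\eta_c$, so (5) gives $\mathrm{Reg}_c\le2LD^2B/\eta_c$.

Alternatively, run Algorithm 1 with $\eta=\sqrt{B/(2T)}\le1$. Identity (8) holds for every learning rate. Together with (6) and $\|a_t\|\le D$, it gives
$$
\mathrm{Reg}_c\le\mathrm{Reg}_{c_\kappa}\le\mu D^2\left(\frac{\eta T}2+\frac B\eta\right)=O\!\left(LD^2\sqrt{BT}\right).
$$

**Lower bound.** Centre the ball at the origin and set
$$
J=\min\{T,1+\lfloor P/D\rfloor\}\ge B/2,\qquad k=\lfloor T/J\rfloor\ge T/(2J),\qquad R=\rho D/4\ge D/12 .
$$
Let $\eta=\max\{\eta_c,1/(2\sqrt k)\}$. Because $\kappa\ge2$, we have $\eta\le1-1/\kappa$. Hence $\eta=\eta_{c'}$ for some $c'\in[c,\kappa]$.

Concatenate $J$ independent copies of the construction for Theorem 8(b), each with horizon $k$ and factor $c'$. They fit in $\mathcal X$ because $2R/\rho=D/2$. In any remaining rounds, keep the comparator fixed and make it the minimizer. The comparator's path length is at most $2R(J-1)\le P$.

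Since $V_{c'}\ge L/(4\eta)$ and $(1-\eta^2)^k\le e^{-1/4}$,
$$
\mathbb E\,\mathrm{Reg}_c\ge\mathbb E\,\mathrm{Reg}_{c'}\ge\left(1-e^{-1/4}\right)\frac{LR^2J}{4\eta}.
$$
It remains to note that $J/\eta=\min\{J/\eta_c,\,2J\sqrt k\}\ge\min\{B/(2\eta_c),\sqrt{BT}\}$. ∎

### A.5 Proof of Proposition 10

**(a)** Consider $f(x)=\frac12(x-y)^\top A(x-y)$ with $y\in\mathcal X$ and $0\preceq A\preceq LI$. On $\mathcal X$ it is $LD$-Lipschitz. It is also $1/(LD^2)$-exp-concave there, because $\nabla f\nabla f^\top\preceq LD^2A$. Fix $L$ small enough for these costs to belong to the class. Theorem 8(a) then shows that the price is at least $c_{L/\lambda}$ for every $\lambda\in(0,L]$. Let $\lambda\to0$.

**(b)** Fix $p\in(0,1/2]$ and put $h=p^2$. Independently in each round, let $y_t=0$ with probability $p$, and $y_t=h$ otherwise. In the first environment, $f_t(x)=\frac12(x-y_t)^2$. The second adds the term $x$ whenever $y_t=0$. The minimizers agree, so the learner behaves identically in both.

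Suppose that $x_t\le h/2$ in at least half of the rounds, in expectation. In the first environment, the learner then pays at least $Th^2/32$ in expectation, while $u=h$ pays $Tph^2/2$. Otherwise, in the second environment, the learner pays at least $Tph/4$, while $u=0$ pays at most $Th^2/2$.

In both cases the $c$-regret is linear for every $c<1/(16p)$. Let $p\to0$. ∎

### A.6 Proof of Lemma 11

The sets $\{x\in\mathcal X:M(x-y)\le\beta_nr(y)\}$ are compact and convex. By Helly's theorem, it suffices to treat $n+1$ points $y_0,\dots,y_n$, with radii $r_i=r(y_i)$. If some $r_i=0$, take $x=y_i$.

Otherwise, let $q=\beta_n-1=(n-1)/(n+1)$. By continuity, there is $\tau>0$ for which the numbers $p_i=\frac12\max\{\tau/r_i-q,\,0\}$ sum to $1$. Then
$$
s:=\sum_ip_ir_i=\tau\sum_{i:\,p_i>0}\frac{p_i}{2p_i+q}\le\tau .
$$
For $n=1$, the inequality holds because each term equals $1/2$. For $n\ge2$, it follows from the concavity of $p\mapsto p/(2p+q)$ and the identity $2/(n+1)+q=1$.

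The point $x=\sum_jp_jy_j$ lies in $\mathcal X$. Since $2p_ir_i\ge\tau-qr_i$,
$$
M(x-y_i)\le\sum_{j\ne i}p_j(r_i+r_j)=r_i+s-2p_ir_i\le(1+q)r_i=\beta_nr_i .\qquad∎
$$

### A.7 Proof of Theorem 12

We first construct the family of norms and the predictors.

**Lemma 15.** *There is a family $\mathcal M$ of norms, each at most $2\|\cdot\|$, with $\ln|\mathcal M|\le\Lambda$ and the following property. For every norm $N'$ with $\|\cdot\|/T\le N'\le2\|\cdot\|$, some $M\in\mathcal M$ satisfies $(1-2\varepsilon)N'\le M\le N'$.*

*Proof.* John's theorem gives a matrix $A$ with $\|Az\|\le N'(z)\le\sqrt n\|Az\|$ for all $z$. Its singular values lie in $[1/(nT),2]$. Round each entry to the nearest multiple of $1/(n^2T)$, and call the result $\tilde A$. There are at most $(5n^2T)^{n^2}$ possible results. The rounding error has operator norm at most $1/(2nT)$, so
$$
\tfrac23\|\tilde Az\|\le N'(z)\le2\sqrt n\,\|\tilde Az\| .
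$$
Hence $N'(z)=\max_{v\in C}v^\top\tilde Az$ for a symmetric convex body $C$ lying between the centred balls of radii $2/3$ and $2\sqrt n$.

Let $\Gamma=C\cap(\varepsilon/\sqrt n)\mathbb Z^n$, and define $M(z)=\max_{v\in\Gamma}v^\top\tilde Az\le N'(z)$. For each $v\in C$, some lattice point lies within distance $\varepsilon/2$ of $(1-\varepsilon)v$. That point belongs to $(1-\varepsilon)C+\varepsilon C=C$. Therefore
$$
M(z)\ge(1-\varepsilon)N'(z)-\tfrac\varepsilon2\|\tilde Az\|\ge(1-2\varepsilon)N'(z).
$$
The set $\Gamma$ is a subset of a fixed set of at most $(5n/\varepsilon)^n$ lattice points. Taking $\mathcal M$ to be all the norms obtained in this way proves the lemma. ∎

The predictors use Theorem 1.1 of Sellke (2020), which states the following. For any norm $M$ on $\mathbb R^n$ and any starting point $z_0$, there is an online algorithm that chooses $z_t$ after seeing a convex function $h_t:\mathbb R^n\to\mathbb R_+$, and guarantees
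$$
\sum_th_t(z_t)\le\mathrm{OPT},\qquad\sum_t\big(h_t(z_t)+M(z_t-z_{t-1})\big)\le(n+1)\,\mathrm{OPT}.
$$
Here $\mathrm{OPT}$ is the infimum of the second sum over all sequences starting at $z_0$.

**Lemma 16.** *For each norm $M\le2\|\cdot\|$, there are predictions $v_t^M\in\mathcal X$, depending only on $y_1,\dots,y_{t-1}$, such that for every comparator sequence,*
$$
\sum_tM(v_t^M-y_t)\le(1+\varepsilon)\left[\sum_tM(u_t-y_t)+\frac{2(n+1)}\varepsilon\big(\mathcal P_M(u_{1:T})+2D\big)\right].
$$

*Proof.* Let $\gamma=\varepsilon/(2(n+1))$. Run Sellke's algorithm from a point $z_0\in\mathcal X$ on the functions
$$
h_t(z)=\gamma\Big(M(z-y_t)+\min_{x\in\mathcal X}M(z-x)\Big).
$$
Let $v_t^M$ be a point of $\mathcal X$ nearest to $z_{t-1}$ in the norm $M$. Since $h_t$ is $2\gamma$-Lipschitz with respect to $M$,
$$
\gamma M(v_t^M-y_t)\le h_t(z_{t-1})\le h_t(z_t)+2\gamma M(z_t-z_{t-1}).
$$
The right-hand sides sum to at most $(1+\varepsilon)\mathrm{OPT}$. Following the comparator shows that $\mathrm{OPT}\le\gamma\sum_tM(u_t-y_t)+\mathcal P_M(u_{1:T})+2D$. Divide by $\gamma$. ∎

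**Upper bound.** The algorithm does not depend on $N$, so by scaling we may take $K=1$. Since $|\delta_t(M)|\le4D$, all weights stay positive. Step 2 with $y=y_t$ shows that their total never increases. Hence $\ln w_{T+1}(M)\le\Lambda$ for every $M$.

For $|s|\le\varepsilon$, we have $\ln(1+s)\ge s-s^2\ge s-\varepsilon|s|$. Therefore
$$
\sum_t\delta_t(M)\le\varepsilon\sum_t|\delta_t(M)|+\frac{4D\Lambda}\varepsilon .
$$
Using $|\delta_t(M)|\le M(x_t-y_t)+\beta_nM(v_t^M-y_t)$, we obtain
$$
(1-\varepsilon)\sum_tM(x_t-y_t)\le(1+\varepsilon)\beta_n\sum_tM(v_t^M-y_t)+\frac{4D\Lambda}\varepsilon . \tag{11}
$$
Apply Lemma 15 to $N'=N+\|\cdot\|/T$. The resulting $M$ satisfies
$$
M\ge(1-2\varepsilon)N,\qquad\sum_tM(u_t-y_t)\le\sum_tN(u_t-y_t)+D,\qquad\mathcal P_M\le\mathcal P_N+D .
$$
For $\varepsilon\le1/10$, we have $(1-\varepsilon)(1-2\varepsilon)\ge0.72$ and $(1+\varepsilon)^2\le(1+7\varepsilon)(1-\varepsilon)(1-2\varepsilon)$. Combining (11) with Lemma 16 thus gives
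$$
\sum_tN(x_t-y_t)\le(1+7\varepsilon)\beta_n\left[\sum_tN(u_t-y_t)+D+\frac{2(n+1)}\varepsilon(\mathcal P_N+3D)\right]+\frac{6D\Lambda}\varepsilon .
$$
The stated bound follows from $(1+7\varepsilon)\beta_n\le3.4$ and $\Lambda\ge25(n+1)$.

**Lower bound.** Choose affinely independent points $z_0,\dots,z_n\in\mathcal X$. Let $b_0,\dots,b_n$ be their barycentric coordinate functions, and let $\ell_i$ be the linear part of $b_i$. For $\delta>0$, define the norms
$$
N_i(z)=|\ell_i(z)|+\delta\|z\| .
$$
A common rescaling makes them all at most $K\|\cdot\|$ and does not affect the argument.

Draw a hidden index $i$ uniformly, and use the norm $N_i$. Draw each $y_t$ independently and uniformly from $z_0,\dots,z_n$. For any fixed $x$ and $i$,
$$
\mathbb E\,N_i(x-y_t)\ge\frac{n|b_i(x)|+|1-b_i(x)|}{n+1}\ge\frac{1+(n-1)b_i(x)}{n+1}.
$$
The action $x_t$ is independent of $(i,y_t)$, and $\sum_ib_i(x_t)=1$. Averaging over $i$ shows that the learner pays at least $2n/(n+1)^2=\beta_n/(n+1)$ per round in expectation.

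A comparator $z_j$ with $j\ne i$ pays at most $1/(n+1)+\delta D$ per round in expectation. For $c<\beta_n$ and small enough $\delta$, the expected $c$-regret is therefore $\Omega(T)$. ∎

### A.8 Proof of Proposition 13

**(a)** Put $d_t=N(x_t-u_t)$ and $u_{T+1}=u_T$. Since $x_{t+1}=(1-\eta)x_t+\eta y_t$,
$$
d_{t+1}\le(1-\eta)d_t+\eta N(y_t-u_t)+N(u_{t+1}-u_t).
$$
Summing gives $\sum_td_t\le\sum_tN(u_t-y_t)+(d_1+\mathcal P_N(u_{1:T}))/\eta$. The claim follows from $N(x_t-y_t)\le d_t+N(u_t-y_t)$.

**(b)** Take $z,z'\in\mathcal X$ at distance $D$. Independently in each round, let $y_t=z'$ with probability $p$, and $y_t=z$ otherwise. Put $m=\mathbb Ey_t$.

On the squared costs, the expected regret against $m$ equals $\frac12\sum_t\mathbb E\|x_t-m\|^2$. This is $o(T)$ by assumption, so Cauchy–Schwarz gives $\sum_t\mathbb E\|x_t-m\|=o(T)$.

The learner takes the same actions on the costs $\|x-y_t\|$. There it pays at least $2p(1-p)DT-o(T)$ in expectation, while the comparator $z$ pays $pDT$. Choosing $p>0$ with $2(1-p)>c$ completes the proof. ∎
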